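\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Negative definite solutions of the matrix equation $X-\sum\limits_{i=1}^{m}A_{i}^*X^{-1}A_{i}=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be positive definite of order $n$. For $m=1$, the equation $X-\sum_{i=1}^{m}A_{i}^*X^{-1}A_{i}=Q$ is known to have exactly one negative definite solution when $A_1$ is nonsingular. This paper treats several terms. A negative definite solution exists for almost all complex coefficients if and only if $m=1$ or $m\geq n-1$. It exists for almost all Hermitian coefficients, whatever $m$ and $n$ are. For Hermitian coefficients and almost all $Q$, the signed number of such solutions is computed from the topology of the common isotropic subspaces of the $A_i$. For every $m\geq2$, the largest possible number of negative definite solutions with invertible linearization grows like $2^{\Theta(n^2)}$. Explicit examples accompany the results.
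\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the negative definite solutions of
\begin{equation}\label{eq1}
X-\sum_{i=1}^{m}A_{i}^*X^{-1}A_{i}=Q,
\end{equation}
where $A=(A_1,\ldots,A_m)$ is a tuple of complex $n\times n$ matrices and $Q$ is positive definite.

The positive definite solution is well understood. It exists and is unique for all coefficients \cite{RR,HRS,Li}, and Li \cite{Li} gave its perturbation bounds and condition number. For $m=1$ there is a second distinguished solution. Ferrante and Levy \cite{FL} proved that a negative definite solution exists if and only if $A_1$ is nonsingular, and that it is then unique and is the smallest Hermitian solution. Meini \cite{Me} gave an algorithm for both extreme solutions. Since the positive half of the Ferrante--Levy theorem holds for every $m$, it is natural to ask what becomes of the negative half. We have not found this question in the literature.

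The answer depends on the isotropic subspaces of $A$. A subspace $U\subseteq\mathbb C^n$ is \emph{isotropic} if $u^*A_iw=0$ for all $u,w\in U$ and all $i$. A nonzero vector is isotropic if its span is. The closest earlier work for $m>1$ concerns complementarity problems. With $Y=-X^{-1}$, Eq.(\ref{eq1}) becomes an interior point system for a copositive linear map. Such systems were studied with degree theory by Chi, Gowda and Tao \cite{CGT} and by Gowda \cite{Go}. That theory gives a solution when $A$ has no isotropic vector, which is the generic situation for complex coefficients only when $m\geq n$. The main task here is to handle the isotropic vectors, along which solutions can escape to infinity.

Several ideas below have precedents in other problems. Armstrong and Hillar \cite{AH} used the Brouwer degree to show that symmetric word equations generically have an odd number of real positive definite solutions. In game theory, Demichelis and Ritzberger \cite{DR} identified the index of a stable component of equilibria with its Euler characteristic. Motzkin and Straus \cite{MS} encoded the cliques of a graph as extrema of a quadratic form.

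After the preliminaries in Section 2, Section 3 shows that a negative definite solution exists for almost all complex tuples exactly when $m=1$ or $m\geq n-1$. For $2\leq m\leq n-2$ there is an open set of equations without one. Section 4 shows that Hermitian tuples behave differently: almost all of them admit a negative definite solution for every $Q$, with no condition on $m$ and $n$. This follows from a topological count of the solutions. Section 5 shows that the largest number of regular negative definite solutions, which is at most one for $m=1$, is $2^{\Theta(n^2)}$ for every $m\geq2$. Section 6 contains examples.

Throughout, $\mathcal H$ is the real space of Hermitian matrices of order $n$, with inner product $\tr(XY)$, and $\mathcal P$ is the cone of positive definite matrices. Matrix inequalities refer to the semidefinite order, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf i$ is the imaginary unit. We write $\mathrm{Gr}(k,n)$ for the Grassmannian of $k$-dimensional subspaces of $\mathbb C^n$, $\chi$ for the Euler characteristic, and $\tilde b_k$ for the reduced Betti numbers over a fixed field. The empty set has $\tilde b_{-1}=1$ and is not contractible. ``Almost all'' refers to Lebesgue measure.

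\section{Preliminaries}
Put $\Phi(Y)=\sum_{i=1}^mA_i^*YA_i$. A matrix $X<0$ solves Eq.(\ref{eq1}) if and only if $Y=-X^{-1}$ solves
\begin{equation}\label{eqY}
\Psi(Y):=\Phi(Y)-Y^{-1}=Q,\qquad Y\in\mathcal P.
\end{equation}
The linearization of Eq.(\ref{eq1}) at $X$ is the operator used in \cite{Li},
$$\mathbf L_XW=W+\sum_{i=1}^m(X^{-1}A_i)^*W(X^{-1}A_i),\qquad W\in\mathcal H.$$
We call a solution $X$, or the corresponding $Y$, \emph{regular} if $\mathbf L_X$ is invertible. We have
\begin{equation}\label{eqL}
\mathbf L_XW=\Psi'(Y)(YWY),
\end{equation}
and $W\mapsto YWY$ is a positive definite operator on $\mathcal H$. Hence $\det\mathbf L_X$ and $\det\Psi'(Y)$ have the same sign. By Sard's theorem, for each $A$ and almost all $Q$, every negative definite solution is regular.

\begin{lemma}\label{lemFL}
\cite{FL}. For $m=1$, Eq.(\ref{eq1}) has exactly one negative definite solution if $A_1$ is nonsingular, and none otherwise.
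\end{lemma}

\begin{lemma}\label{lemLo}
\cite{Lo}. Let $\gamma$ be a real polynomial on a Euclidean space, and let $\gamma(x_0)=0$. There are $C>0$ and $0<\theta<1$ such that $|\gamma(x)|^\theta\leq C\|\nabla\gamma(x)\|$ for all $x$ near $x_0$.
\end{lemma}

\begin{lemma}\label{lemDu}
\cite{Du,BCR}. Let $g\geq0$ be a continuous semialgebraic function on a compact semialgebraic set. For all small $\varepsilon>0$, the inclusion $\{g=0\}\subseteq\{g\leq\varepsilon\}$ is a homotopy equivalence.
\end{lemma}

\begin{lemma}\label{lemPa}
\cite{Pa}. Let $f$ be a smooth function on a complete Riemannian manifold $\mathcal M$, with $\|df\|\geq1/2$ outside a compact set. Write $f^a=\{f\leq a\}$ and $f^\infty=\mathcal M$.
\begin{enumerate}
\item[(1)] If $a<b\leq\infty$ and $[a,b]$ contains no critical value, then $f^a$ is a deformation retract of $f^b$.
\item[(2)] If all critical points are nondegenerate and all critical values exceed $a$, then, up to homotopy, $\mathcal M$ is obtained from $f^a$ by attaching one $k$-cell for each critical point of index $k$.
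\end{enumerate}
\end{lemma}

\section{Negative definite solutions for complex coefficients}
In this section we find the pairs $(m,n)$ for which the existence part of Lemma \ref{lemFL} extends to almost all tuples. Call $A$ \emph{nondegenerate} if $A_1^*v,\ldots,A_m^*v$ are linearly independent for every isotropic vector $v$. For $m=1$ this says that $A_1$ is nonsingular. The vectors $A_i^*v$ lie in $v^\perp$, so for $m\geq n$ it says that there is no isotropic vector.

\begin{theorem}\label{thm1}
Let $m\geq n-1$. The nondegenerate tuples form an open set of full measure. If $A$ is nondegenerate, then for every $Q>0$ the set of negative definite solutions of Eq.(\ref{eq1}) is nonempty and compact. If all of them are regular, then $\sum_X\sgn\det\mathbf L_X=1$, the sum being over these solutions.
\end{theorem}

\begin{theorem}\label{thm2}
Let $2\leq m\leq n-2$ and $Q_0>0$. There is a tuple $A^0$ such that Eq.(\ref{eq1}) has no negative definite solution for any $(A,Q)$ in a neighbourhood of $(A^0,Q_0)$.
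\end{theorem}

Both proofs rest on a description of diverging solutions.

\begin{lemma}\label{lemseq}
Let $A^{(j)}\to A$ and $Q_j\to Q>0$, and let $Y_j$ solve Eq.(\ref{eqY}) with the data $(A^{(j)},Q_j)$. Write
$$Y_j=r_jv_jv_j^*+Z_j,\qquad Z_j\geq0,$$
where $r_j$ is the largest eigenvalue and $v_j$ is a unit eigenvector for it. After passing to a subsequence, $v_j\to v$, the $k$ largest eigenvalues of $Y_j$ tend to infinity for some $k\geq0$, the others are bounded, and the following statements hold.
\begin{enumerate}
\item[(1)] If $k=0$, then $Y_j$ converges to a solution of Eq.(\ref{eqY}) in $\mathcal P$.
\item[(2)] If $k\geq1$, then $v$ lies in a $k$-dimensional isotropic subspace of $A$.
\item[(3)] If $k=1$ and $m<n$, then $Z_j\to Z\geq0$, and there is a subspace $S$ of dimension $n-m$, orthogonal to all $A_i^*v$, such that
\begin{equation}\label{eqlim}
y^*\Phi(Z)y\geq y^*Qy\quad(y\in S),\qquad\quad v^*\Phi(Z)v\leq v^*Qv.
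\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_j$ be the map defined by $A^{(j)}$. If $Y_j$ is bounded, so is $Y_j^{-1}=\Phi_j(Y_j)-Q_j$. This gives (1).

For (2), let $P_j$ be the orthogonal projection onto the span of eigenvectors, including $v_j$, for the $k$ largest eigenvalues. Let $s_j$ be the least of these eigenvalues. Then $Y_j\geq s_jP_j$, so
$$s_j\sum_{i=1}^m(P_jA_i^{(j)}P_j)^*(P_jA_i^{(j)}P_j)\leq P_j\Phi_j(Y_j)P_j\leq P_jQ_jP_j+s_j^{-1}P_j.$$
Since $s_j\to\infty$, every limit $P$ of the $P_j$ satisfies $PA_iP=0$ for all $i$.

For (3), put $w_{ij}=(A_i^{(j)})^*v_j$. The equation reads
\begin{equation}\label{eqsplit}
r_j\sum_{i=1}^mw_{ij}w_{ij}^*+\Phi_j(Z_j)=Q_j+Y_j^{-1}.
\end{equation}
Choose a subspace $S_j$ of dimension $n-m$ orthogonal to all $w_{ij}$. By (\ref{eqsplit}), $y^*\Phi_j(Z_j)y\geq y^*Q_jy$ for $y\in S_j$, and $v_j^*\Phi_j(Z_j)v_j\leq v_j^*Q_jv_j+1/r_j$. It remains to take a subsequence along which $Z_j$ and $S_j$ converge.
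\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are three steps.

(1) \emph{The nondegenerate tuples form a connected open set of full measure.} The degenerate tuples form a semialgebraic set, which is closed because the unit sphere is compact. Fix $v\neq0$. The real linear map $A\mapsto(A_1^*v,\ldots,A_m^*v)$ is onto $(\mathbb C^n)^m$. The condition that these vectors lie in $v^\perp$ has real codimension $2m$. When $m=n-1$, their linear dependence adds $2$ to the codimension. So the tuples that are degenerate at $v$ have codimension at least $2n$. The line $\mathbb Cv$ depends on $2n-2$ real parameters. Thus the degenerate tuples have codimension at least $2$, and their complement is path connected.

(2) \emph{Solutions do not escape.} Apply Lemma \ref{lemseq} with $A$ nondegenerate, and suppose that $k\geq1$. Then $v$ is isotropic, so $m=n-1$ and $\sum_iw_{ij}w_{ij}^*$ tends to a matrix of rank $n-1$. By (\ref{eqsplit}), $n-1$ eigenvalues of $Y_j^{-1}$ tend to infinity. Hence $k=1$ and $Z=0$, contrary to the first inequality in (\ref{eqlim}). Therefore $k=0$. It follows that the solutions of Eq.(\ref{eqY}) form a compact subset of $\mathcal P$ when $(A,Q)$ ranges over a compact set of data with $A$ nondegenerate.

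(3) \emph{The degree is one.} Join $A$ to $(I,0,\ldots,0)$ by a path of nondegenerate tuples. By step (2), all solutions along the path lie in an open set $\Omega$ with compact closure in $\mathcal P$. So the Brouwer degree $\deg(\Psi,\Omega,Q)$ is constant along the path. At its end the equation is $Y-Y^{-1}=Q$. This has exactly one solution in $\mathcal P$, and the derivative there is positive definite. Thus the degree is $1$. Existence and the formula for the signs follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The substitution $(X,A_i,Q)\mapsto(T^*XT,T^*A_iT,T^*QT)$, with $T$ nonsingular, preserves Eq.(\ref{eq1}). We may therefore take $Q_0=I$. Choose orthonormal vectors $p,q,e_1,\ldots,e_m$, and define $A^0=(A_1,\ldots,A_m)$ by
\begin{equation}\label{eqbad}
A_1=I-pp^*+pe_1^*,\qquad A_2=pe_2^*+2qe_1^*,\qquad A_i=pe_i^*\quad(3\leq i\leq m).
\end{equation}
We shall use that $A_ip=0$ for all $i$, and that $u^*A_1u=\|u\|^2$ for $u\perp p$.

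Suppose that a sequence of equations with negative definite solutions converges to $(A^0,I)$, and apply Lemma \ref{lemseq}. The case $k=0$ is impossible, because $p^*\Psi(Y)p<0$ for all $Y\in\mathcal P$. The case $k\geq2$ is impossible, because every two-dimensional subspace contains a nonzero vector orthogonal to $p$. So $k=1$, and (\ref{eqlim}) holds with $Q=I$.

The isotropic vector $v$ is not orthogonal to $p$. Rescale it to $v=p+u$ with $u\perp p$. Then
$$A_1^*v=u+e_1,\qquad A_2^*v=e_2+2(q^*u)e_1,\qquad A_i^*v=e_i\quad(i\geq3).$$
If these vectors are independent, then $S$ is their whole orthogonal complement. So $p\in S$, and (\ref{eqlim}) gives $0=p^*\Phi(Z)p\geq1$, a contradiction.

They are therefore dependent. The last $m-1$ of them are independent, so $u+e_1$ lies in their span. In particular $q^*u=0$, and then $u+e_1\in\mathrm{span}(e_2,\ldots,e_m)$. Isotropy makes $v$ orthogonal to $A_i^*v=e_i$ for all $i\geq2$. Hence $u=-e_1$ and $v=p-e_1$.

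Now $A_2v=-2q$, so the second inequality in (\ref{eqlim}) gives
$$4q^*Zq\leq v^*\Phi(Z)v\leq\|v\|^2=2.$$
The space $S$ has codimension one in $\{e_2,\ldots,e_m\}^\perp$. Hence it contains a unit vector $y=\alpha p+\beta q$. We have $A_1y=\beta q$ and $A_iy=0$ for $i\geq2$. The first inequality in (\ref{eqlim}) now gives
$$1\leq y^*\Phi(Z)y=|\beta|^2q^*Zq\leq\tfrac12,$$
which is again a contradiction.
\end{proof}

Combining the two theorems with Lemma \ref{lemFL}, we obtain the following classification.

\begin{Corollary}\label{cor1}
Fix $m$, $n$ and $Q>0$. Eq.(\ref{eq1}) has a negative definite solution for almost all complex tuples $A$ if and only if $m=1$ or $m\geq n-1$.
\end{Corollary}

\begin{rem}
A tuple with no isotropic vector can be padded with zero matrices until Theorem \ref{thm1} applies. This recovers the case covered by \cite{CGT,Go}. Thus for $2\leq m\leq n-2$, existence and nonexistence both occur on open sets.
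\end{rem}

\section{Negative definite solutions for Hermitian coefficients}
In this section all $A_i$ are Hermitian. We first count the solutions for an arbitrary Hermitian tuple, and then show that the count is generically odd.

\subsection{A topological count}
Let $G_k\subseteq\mathrm{Gr}(k,n)$ be the compact set of $k$-dimensional isotropic subspaces, so that $G_0$ is a point. Put
$$\mathcal D=\{R\geq0:\tr R=1\},\qquad\mathcal I=\{R\in\mathcal D:\text{the range of $R$ is isotropic}\}.$$

\begin{theorem}\label{thm3}
Let $A_1,\ldots,A_m$ be Hermitian and $Q>0$.
\begin{enumerate}
\item[(1)] The set of negative definite solutions of Eq.(\ref{eq1}) is compact. It is nonempty if $\mathcal I$ is not contractible.
\item[(2)] Suppose that all these solutions are regular, as is the case for almost all $Q$. Then for each $k\geq0$, the operator $\mathbf L_X$ has exactly $k$ negative eigenvalues for at least $\tilde b_{k-1}(\mathcal I)$ of them. Moreover,
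\begin{equation}\label{eqcount}
\sum_X\sgn\det\mathbf L_X=1-\chi(\mathcal I)=\sum_{k=0}^n(-1)^k\chi(G_k).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses the functions
\begin{equation}\label{eqf}
g(Y)=\tfrac12\tr(Y\Phi(Y)),\qquad f(Y)=g(Y)-\tr(QY)-\log\det Y.
\end{equation}
For $Y\geq0$ we have $g(Y)=\frac12\sum_i\|Y^{1/2}A_iY^{1/2}\|_F^2$, so $\mathcal I$ is the zero set of $g$ in $\mathcal D$. Since $\Phi$ is self-adjoint, $\nabla f=\Psi-Q$. The solutions of Eq.(\ref{eqY}) are thus the critical points of $f$. By (\ref{eqL}) and Sylvester's law of inertia, the eigenvalues of $\mathbf L_X$ are real, and the number of negative ones is the Morse index.

Give $\mathcal P$ its usual complete Riemannian metric $\|H\|_Y=\|Y^{-1/2}HY^{-1/2}\|_F$. Then
$$\|df\|_Y=\|Y^{1/2}(\Psi(Y)-Q)Y^{1/2}\|_F.$$
Two lemmas describe the behaviour of $f$ at infinity.

\begin{lemma}\label{lemPS}
The set $\{Y\in\mathcal P:\|df\|_Y\leq1/2\}$ is compact.
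\end{lemma}

\begin{proof}
Let $Y$ belong to this set, and put $M=Y^{1/2}$ and $r=\tr Y$. Below, $c$ and $C$ denote positive constants independent of $Y$. We have
\begin{equation}\label{eqE}
M\Phi(Y)M=MQM+I+E,\qquad E\in\mathcal H,\quad\|E\|_F\leq\tfrac12.
\end{equation}
Hence $Y^{-1}\leq2\Phi(Y)\leq CrI$. It therefore suffices to bound $r$ from above.

Let $r\geq1$. Taking traces in (\ref{eqE}) gives $cr\leq g(Y)\leq Cr$. Consider the real polynomial $\gamma(N)=g(NN^*)$ on the space of all complex $n\times n$ matrices. It is homogeneous of degree four. By (\ref{eqE}),
$$\nabla\gamma(M)=2\Phi(Y)M=2QM+2M^{-1}(I+E),$$
so $\|\nabla\gamma(M)\|_F\leq C\sqrt r$. The matrix $N=M/\sqrt r$ thus satisfies
$$\|N\|_F=1,\qquad c/r\leq\gamma(N)\leq C/r,\qquad\|\nabla\gamma(N)\|_F\leq C/r.$$
If $r\to\infty$ along a sequence, then $N$ tends to a zero of $\gamma$ along a subsequence. Lemma \ref{lemLo} gives $r^{-\theta}\leq C/r$ with $\theta<1$, which is impossible for large $r$.
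\end{proof}

\begin{lemma}\label{lemlow}
Suppose that $A\neq0$. If $a$ is smaller than all critical values of $f$, then $f^a$ is homotopy equivalent to $\mathcal I$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lemPa} and \ref{lemPS}, all inclusions between such sublevel sets are homotopy equivalences. So one value of $a$ suffices. Replacing $Y$ by $Q^{1/2}YQ^{1/2}$ and $A_i$ by $Q^{-1/2}A_iQ^{-1/2}$ changes $f$ by a constant and $\mathcal I$ by a homeomorphism. We may therefore take $Q=I$.

Let $R\in\mathcal D\cap\mathcal P$, so that $g(R)>0$. Then
$$f(rR)=g(R)r^2-r-n\log r-\log\det R$$
is convex in $r>0$. For $s>0$ put
$$\psi(s)=\min_{r>0}(sr^2-r-n\log r).$$
The minimum is attained at $r(s)=(1+\sqrt{1+8ns})/(4s)$. The function $\psi$ is concave, and $\psi'(s)=r(s)^2>0$. Testing $r=1/(2s)$ and using the formula for $r(s)$, we get
\begin{equation}\label{eqpsi}
\psi(s)\leq-\frac1{4s},\qquad\psi'(s)\leq\frac{C}{s^2}\qquad(0<s\leq\tfrac12).
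\end{equation}
Define $h(R)=\psi(g(R))-\log\det R$ on $\mathcal D\cap\mathcal P$. Moving $r$ linearly to $r(g(R))$ shows that $Y\mapsto Y/\tr Y$ is a homotopy equivalence from $f^a$ to $h^a=\{h\leq a\}$. It commutes with inclusions.

Let $\mathcal N_\varepsilon=\{R\in\mathcal D:g(R)\leq\varepsilon\}$. Since $\det R\leq1$, we have $h^a\subseteq\mathcal N_\varepsilon$ whenever $a\leq\psi(\varepsilon)$. To obtain a map in the other direction, put $R_t=(1-t)R+tI/n$. There is a constant $K>0$ such that, for $R\in\mathcal D$ and $0\leq t\leq1$,
\begin{equation}\label{eqRt}
g(R_t)\leq g(R)+Kt,\qquad\det R_t\geq\max\{(t/n)^n,\ (1-t)^n\det R\}.
\end{equation}

Fix $\varepsilon_0\leq1/2$ such that Lemma \ref{lemDu} holds for $g$ on $\mathcal D$ and all $\varepsilon\leq\varepsilon_0$. Fix $a_0\leq\psi(\varepsilon_0)$ below all critical values. Choose $\varepsilon>0$ so small that $(1+K)\sqrt\varepsilon\leq\varepsilon_0$ and
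$$-\frac1{4(1+K)\sqrt t}+n\log\frac nt\leq a_0\qquad(0<t\leq\varepsilon).$$
For $R\in\mathcal N_\varepsilon$ and $0<t\leq\varepsilon$, the bounds (\ref{eqpsi}) and (\ref{eqRt}) have two consequences.
\begin{enumerate}
\item[(i)] If $t\geq g(R)^2$, then $g(R_t)\leq(1+K)\sqrt t$, and so $h(R_t)\leq a_0$.
\item[(ii)] If $t\leq g(R)^2$ and $R>0$, then the concavity of $\psi$ gives
$$h(R_t)\leq h(R)+\psi'(g(R))Kt-n\log(1-t)\leq h(R)+K',$$
where $K'=CK+n\log2$.
\end{enumerate}
Take $a\leq\min\{\psi(\varepsilon),a_0-K'\}$. By (i), the formula $\sigma(R)=R_\varepsilon$ defines the middle map in
$$h^a\hookrightarrow\mathcal N_\varepsilon\stackrel{\sigma}{\longrightarrow}h^{a_0}\hookrightarrow\mathcal N_{\varepsilon_0}.$$
Consider the path $R_t$, $0\leq t\leq\varepsilon$. If $R\in h^a$, it stays in $h^{a_0}$ by (i) and (ii). If $R\in\mathcal N_\varepsilon$, it stays in $\mathcal N_{\varepsilon_0}$ by (\ref{eqRt}). So the two composites of consecutive maps are homotopic to the inclusions $h^a\subseteq h^{a_0}$ and $\mathcal N_\varepsilon\subseteq\mathcal N_{\varepsilon_0}$. Both inclusions are homotopy equivalences. Hence $\sigma$ has a left and a right homotopy inverse, and $f^{a_0}\simeq h^{a_0}\simeq\mathcal N_\varepsilon\simeq\mathcal I$.
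\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The matrices of rank $k\geq1$ in $\mathcal I$ form a semialgebraic bundle over $G_k$, whose fibre is an open cell of dimension $k^2-1$. The Euler characteristic with compact supports is additive, and it is multiplicative on such bundles. Therefore
\begin{equation}\label{eqchi}
1-\chi(\mathcal I)=1-\sum_{k=1}^n(-1)^{k^2-1}\chi(G_k)=\sum_{k=0}^n(-1)^k\chi(G_k).
\end{equation}

If $A=0$, there is no negative definite solution and $\mathcal I=\mathcal D$ is contractible, so the theorem holds. Let $A\neq0$, and take $a$ as in Lemma \ref{lemlow}. Compactness follows from Lemma \ref{lemPS}. If there is no solution, then $\mathcal I\simeq f^a\simeq\mathcal P$ by Lemma \ref{lemPa}(1), and $\mathcal P$ is contractible. This proves (1).

Suppose that all solutions are regular, and let $c_k$ of them have index $k$. By Lemma \ref{lemPa}(2) and the contractibility of $\mathcal P$,
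$$c_k\geq\dim H_k(\mathcal P,f^a)=\tilde b_{k-1}(\mathcal I),\qquad\sum_k(-1)^kc_k=\chi(\mathcal P)-\chi(f^a)=1-\chi(\mathcal I).$$
Together with (\ref{eqchi}), this proves (2).
\end{proof}

\subsection{The generic case}
Call a Hermitian tuple \emph{transversal} if it has the following property. Whenever the columns of an $n\times k$ matrix $V$ are an orthonormal basis of an isotropic subspace, the equation
\begin{equation}\label{eqtr}
\sum_{i=1}^mA_iVC_i=0
\end{equation}
has only the zero solution in Hermitian $k\times k$ matrices $C_1,\ldots,C_m$. For $m=1$ this again says that $A_1$ is nonsingular.

\begin{theorem}\label{thm4}
For all $m$ and $n$, the transversal tuples form an open set of full measure in $\mathcal H^m$. If $A$ is transversal, then Eq.(\ref{eq1}) has a negative definite solution for every $Q>0$, and an odd number of them for almost all $Q>0$.
\end{theorem}

\begin{proof}
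Fix $k\geq1$. Let $\mathcal E$ be the real vector bundle over $\mathrm{Gr}(k,n)$ whose fibre at $U$ consists of the $m$-tuples of Hermitian forms on $U$. Restricting the $A_i$ to $U$ gives a section $s_A$ with zero set $G_k$. At a zero with orthonormal basis $V$, its derivative is
$$H\mapsto(H^*A_iV+V^*A_iH)_{i=1}^m,\qquad V^*H=0.$$
A Hermitian tuple $(C_i)$ is orthogonal to the image exactly when $(I-VV^*)\sum_iA_iVC_i=0$. Since $V^*A_iV=0$, this is Eq.(\ref{eqtr}). Thus $A$ is transversal exactly when $s_A$ is transverse to the zero section for every $k$. This is an open condition, because the Grassmannians are compact. For each $U$, the linear map $A\mapsto s_A(U)$ is onto the fibre. By the parametric transversality theorem \cite{Hi}, the condition holds for almost all $A$.

Let $A$ be transversal. The tuple $(I,0,\ldots,0)$ gives a section of $\mathcal E$ without zeros. Join it to $s_A$ by a homotopy of sections transverse to the zero section. The zero set of this homotopy is a compact manifold with boundary $G_k$. A closed manifold that bounds has even Euler characteristic. So $\chi(G_k)$ is even for every $k\geq1$.

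By (\ref{eqchi}), $1-\chi(\mathcal I)$ is odd. In particular, $\mathcal I$ is not contractible. Both assertions about solutions now follow from Theorem \ref{thm3}.
\end{proof}

\section{The number of negative definite solutions}
In this section we measure the failure of uniqueness. Let $N(m,n)$ be the largest number of regular negative definite solutions of Eq.(\ref{eq1}), over all complex tuples $A$ and all $Q>0$. Lemma \ref{lemFL} gives $N(1,n)\leq1$.

\begin{theorem}\label{thm5}
For all $m\geq2$ and $n\geq1$,
$$2^{\lfloor n/650\rfloor^2}\leq N(m,n)\leq2^{n^2}.$$
\end{theorem}

The constant $650$ is not optimized. The lower bound needs three lemmas. The first produces many isotropic subspaces, the second turns them into solutions, and the third reduces the number of terms to two.

\begin{lemma}\label{lemSch}
For each $k\geq1$ there are matrices $K_1,\ldots,K_8$ of order $5k$ such that the number of pairs $(U_1,U_2)\in\mathrm{Gr}(k,5k)^2$ with $U_1\perp K_lU_2$ for all $l$ is finite and at least $2^{k^2}$.
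\end{lemma}

\begin{proof}
After replacing $U_1$ by its complex conjugate, the condition says that eight bilinear forms vanish on $U_1\times U_2$. Let $\mathcal S_1,\mathcal S_2$ be the tautological bundles on $\mathrm{Gr}(k,5k)^2$, a variety of complex dimension $8k^2$. The bilinear forms generate the bundle $\mathcal S_1^\vee\otimes\mathcal S_2^\vee$, which has rank $k^2$. So eight generic forms have a finite number $d$ of common zeros, and
$$d=\int_{\mathrm{Gr}(k,5k)^2}\ \prod_{i,j=1}^k(x_i+y_j)^8,$$
where $x_i$ and $y_j$ are the Chern roots of $\mathcal S_1^\vee$ and $\mathcal S_2^\vee$. Integration over $\mathrm{Gr}(k,5k)$ extracts from a symmetric polynomial the coefficient of the Schur function $(x_1\cdots x_k)^{4k}$. See \cite{Fu} for these facts.

The Schur functions are orthonormal characters of the unitary group. Also, $(x+y)^2\bar x\bar y=|x+y|^2$ when $|x|=|y|=1$. Therefore
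$$d=\mathbb E\prod_{i,j=1}^k|x_i+y_j|^8,$$
where $x_i$ and $y_j$ are now the eigenvalues of two independent Haar unitary matrices of order $k$.

By Weyl's formula, the arguments $\theta_i\in[-\pi,\pi]$ of the $x_i$ have a density proportional to $\prod_{i<j}\sin^2((\theta_i-\theta_j)/2)$. Substitute $\theta_i=\theta_i'/6$ and use $|\sin(t/6)|\geq|\sin t|/6$. This shows that all $\theta_i$ lie in $[-\pi/6,\pi/6]$ with probability at least $6^{-k}6^{-k(k-1)}=6^{-k^2}$. When this happens for both matrices, $|x_i+y_j|\geq\sqrt3$ for all $i,j$. Hence $d\geq(81/36)^{k^2}\geq2^{k^2}$.
\end{proof}

The next lemma adapts the device of Motzkin and Straus \cite{MS} to subspaces.

\begin{lemma}\label{lem17}
For each $k\geq1$ there is an equation (\ref{eq1}) of order $10k$, with $17$ Hermitian coefficients and $A_1>0$, that has at least $2^{k^2}$ regular negative definite solutions.
\end{lemma}

\begin{proof}
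Take $A_1=\sqrt\delta\,I$ with $\delta>0$, together with the sixteen matrices
$$\begin{pmatrix}0&K_l\\K_l^*&0\end{pmatrix},\qquad\begin{pmatrix}0&\mathbf iK_l\\-\mathbf iK_l^*&0\end{pmatrix},\qquad1\leq l\leq8,$$
where the $K_l$ come from Lemma \ref{lemSch}. For $Q=I$, the function $\delta f(Z/\delta)$ differs by a constant from
$$F_\delta(Z)=\delta^{-1}g_0(Z)+\varphi(Z)-\delta\log\det Z,$$
where
$$g_0(Z)=2\sum_{l=1}^8\tr(Z_{11}K_lZ_{22}K_l^*),\qquad\varphi(Z)=\tfrac12\tr Z^2-\tr Z.$$

Let $(U_1,U_2)$ be one of the pairs in Lemma \ref{lemSch}, and let $P$ be the orthogonal projection onto $U_1\oplus U_2$. Then $g_0(P)=0$. Suppose that $Z\geq0$ is close to $P$ and $g_0(Z)=0$. The ranges $U_1',U_2'$ of $Z_{11},Z_{22}$ have dimension at least $k$, and $U_1'\perp K_lU_2'$ for all $l$. Neither dimension exceeds $k$, since otherwise there would be infinitely many pairs in Lemma \ref{lemSch}. So $(U_1',U_2')$ is one of the finitely many pairs. It is close to $(U_1,U_2)$ and hence equal to it. Consequently,
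\begin{equation}\label{eqphi}
\varphi(Z)=\varphi(P)+\tfrac12\|Z-P\|_F^2.
\end{equation}

Choose $\eta>0$ so that this argument applies on each set $\mathcal B_P=\{Z\geq0:\|Z-P\|_F\leq\eta\}$ and these sets are disjoint. Put $F_\delta=+\infty$ at singular matrices. Then $F_\delta$ is lower semicontinuous on $\mathcal B_P$, and it attains its minimum at some $Z_\delta>0$. As $\delta\to0$, we have $F_\delta(P+\delta^2I)\to\varphi(P)$. Moreover, $g_0\geq0$ and $\log\det Z$ is bounded above on $\mathcal B_P$. So every limit point $Z$ of minimizers has $g_0(Z)=0$ and $\varphi(Z)\leq\varphi(P)$. By (\ref{eqphi}), $Z=P$.

Fix $\delta$ so small that, for every $P$, no minimizer lies on the sphere $\|Z-P\|_F=\eta$. This remains true for all $Q$ near $I$, since the function changes only by $\tr((I-Q)Z)$. Each $\mathcal B_P$ then contains a critical point. By Sard's theorem, $Q$ can be chosen so that all critical points are regular.
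\end{proof}

\begin{lemma}\label{lemred}
Suppose that an equation (\ref{eq1}) of order $n$, with $m\geq2$ terms and $A_1$ nonsingular, has $d$ regular negative definite solutions. Then $N(2,n')\geq d$ for all $n'\geq(4m-3)n$.
\end{lemma}

\begin{proof}
Introduce $4m-3$ positive definite unknowns: $Y_1,\ldots,Y_m$, and $Y_i',S_i,S_i'$ for $1\leq i<m$. With $S_0=0$, consider the system
\begin{equation}\label{eqsys}
\begin{aligned}
(Y_i')^{-1}&=Y_i, & Y_{i+1}^{-1}&=Y_i' &&(1\leq i<m),\\
(S_i')^{-1}&=S_{i-1}+A_i^*Y_iA_i, & S_i^{-1}&=S_i' &&(1\leq i<m),\\
Y_1^{-1}&=S_{m-1}+A_m^*Y_mA_m-Q.
\end{aligned}
\end{equation}
If $n'>(4m-3)n$, add an unknown $Y_0$ of the remaining order, with the equation $Y_0^{-1}=Y_0$. Its solution $Y_0=I$ has an invertible Jacobian.

The first two lines of (\ref{eqsys}) successively determine the auxiliary unknowns from $Y_1$, each time with an invertible derivative. They give $Y_i=Y_1$ and $S_i=\sum_{l\leq i}A_l^*Y_1A_l>0$. The last line is then Eq.(\ref{eqY}). So the system has $d$ solutions with invertible Jacobian.

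Let $\mathcal Y$ be the block diagonal matrix formed by the unknowns. Divide the nonconstant terms on the right sides into two classes: the terms $A_i^*Y_iA_i$, and all the others. Within each class, each equation has at most one term and each unknown occurs at most once. Hence the system is
\begin{equation}\label{eqbig}
\mathcal A_1^*\mathcal Y\mathcal A_1+\mathcal A_2^*\mathcal Y\mathcal A_2-\mathcal Y^{-1}=\mathcal Q,
\end{equation}
where $\mathcal A_1$ and $\mathcal A_2$ have at most one nonzero block in each block row and block column, and $\mathcal Q\geq0$ is block diagonal.

It remains to make $\mathcal Q$ positive definite and the solutions regular in the full space of Hermitian matrices. Let $\mathcal A=(\mathcal A_1,\mathcal A_2)$ range over all pairs with this block pattern, and let $\mathcal Y$ range over the positive definite block diagonal matrices. Eq.(\ref{eqbig}) defines a smooth map $(\mathcal A,\mathcal Y)\mapsto(\mathcal A,\mathcal Q)$ between spaces of equal dimension. The determinant of the full operator $\mathbf L$ is real analytic on the connected domain of this map, and it equals $1$ at $\mathcal A=0$. Its zero set therefore has measure zero, and so does the image of that set.

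Choose $(\mathcal A,\mathcal Q)$ outside this image, close to the given data, and with $\mathcal Q>0$. The $d$ block diagonal solutions persist by the implicit function theorem, and they are now regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
A regular solution of Eq.(\ref{eqY}) is a simple zero of $Y(\Phi(Y)-Q)-I$, regarded as $n^2$ polynomials of degree at most two in $n^2$ complex unknowns. B\'ezout's theorem gives the upper bound.

For the lower bound, put $k=\lfloor n/650\rfloor$. If $k=0$, use $A=(I,0,\ldots,0)$. Otherwise apply Lemma \ref{lemred} to the equation in Lemma \ref{lem17}. Since $(4\cdot17-3)\cdot10k=650k\leq n$, this gives $N(2,n)\geq2^{k^2}$. For $m>2$, append zero coefficients.
\end{proof}

\section{Examples}
The four examples below require no floating point computation.

\begin{example}
The smallest case of Theorem \ref{thm2} is $m=2$, $n=4$. In the basis $p,q,e_1,e_2$, the matrices (\ref{eqbad}) are
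$$A_1=\begin{pmatrix}0&0&1&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0&0&1\\0&0&2&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.$$
Let $Q=I$, and replace $A_i$ by $A_i+tI$ with $t>0$ small. Each of the two one-term equations has a negative definite solution, by Lemma \ref{lemFL}. The two-term equation has none, and neither does any sufficiently close two-term equation.
\end{example}

\begin{example}
Let
$$A_1=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad A_2=\frac1{\sqrt2}\begin{pmatrix}1&-1\\-1&0\end{pmatrix},\qquad Q=I.$$
The only isotropic line is spanned by $(0,1)^T$, so $\mathcal I$ is a point. With $\tau=1-1/\det Y$, the diagonal entries of Eq.(\ref{eqY}) are
$$y_{11}+\tau y_{22}=1,\qquad\tau y_{11}=1.$$
Since $\tau<1$, the second equation forces $\tau>0$ and $y_{11}>1$. This contradicts the first, so there is no negative definite solution. Thus the hypotheses of Theorems \ref{thm1} and \ref{thm4} cannot be replaced by the nonsingularity of each $A_i$.
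\end{example}

\begin{example}
Let
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_1=I,\qquad A_2=\sqrt{3/2}\,J,\qquad Q=3I.$$
Substitution shows that $X=-\mathrm{diag}(1,1/2)$ solves Eq.(\ref{eq1}). So does $e^{\mathbf i\theta J}Xe^{-\mathbf i\theta J}$ for every real $\theta$, which gives a circle of negative definite solutions. The tuple has no isotropic vector, so it is transversal. Hence the finiteness in Theorem \ref{thm4} does not extend to all $Q$.
\end{example}

\begin{example}
Let $n\geq2$. Choose vectors $a_1,b_1,\ldots,a_{n-1},b_{n-1}\in\mathbb C^n$, any $n$ of which are independent, and put
$$A_{2j-1}=a_jb_j^*+b_ja_j^*,\qquad A_{2j}=\mathbf i(a_jb_j^*-b_ja_j^*),\qquad1\leq j<n.$$
A subspace is isotropic exactly when, for each $j$, it is orthogonal to $a_j$ or to $b_j$. Therefore $\mathcal I$ consists of $2^{n-1}$ points. By Theorem \ref{thm3}, there is a negative definite solution for every $Q>0$. For almost all $Q>0$, there are at least $2^{n-1}-1$ such solutions at which $\mathbf L_X$ has exactly one negative eigenvalue.
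\end{example}

\end{document}
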